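# Near-Lossless Decentralization of Device-to-Device Double Auctions with Independent Types

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A device-to-device (D2D) market has to clear through a few exchanges between neighbors. We ask how much is lost compared with an auctioneer who sees every bid. Suppose that users have independent types with known finite priors, and that each trades at most $B$ units. We prove that every centralized allocation rule can be reproduced by a distributed protocol: given their two types, every buyer–seller pair trades exactly $1-\varepsilon$ times its centralized expected quantity. The protocol takes $O(\varepsilon^{-1}\log^3(B/\varepsilon))$ rounds of messages of unrestricted size, whatever the number of users, their degrees and their priors. The dependence on $\varepsilon$ is optimal up to logarithmic factors.

Exact scaling preserves incentives. If users cannot overstate their quantities, every Bayesian incentive compatible and individually rational double auction can be decentralized with $1-\varepsilon$ of its welfare and profit. This includes the optimal budget-balanced auction, so no subscription fee is needed. If buyers can overstate demand and can discard surplus units, we obtain $1-\varepsilon$ of the first-best welfare with a subscription fee.

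## 1 INTRODUCTION

### 1.1 Background and Motivation

Nearby mobile devices can sell each other spare data, energy or computation. Such markets may be too large and too short-lived for a controller to collect all bids. Gao, Courcoubetis and Duan [15] proposed a division of labor. The platform works offline, using only the distribution of users' information, and the devices then trade among themselves. Their double auction is Bayesian incentive compatible and guarantees half of the optimal welfare. Its bound on the number of iterations grows with the market, and its incentive payments are financed by a subscription fee.

This leaves open what decentralization itself costs. Some loss is due to private information, since even a central auctioneer cannot in general be efficient without a subsidy [19]. The natural benchmark is therefore the best centralized mechanism under the same economic constraints, called the *second best*. Recent work compares it with the first best in matching markets [7]. There is reason to expect a further loss from locality. Without a prior, even a constant approximation of maximum matching can require $\Omega(\log\Delta/\log\log\Delta)$ rounds in networks of degree $\Delta$ [18]. The local dominant-strategy mechanisms of Hirvonen and Ranjbaran [17], designed for other graph problems, take time at least linear in $\Delta$.

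Priors are known to help when incentives are absent. For bipartite graphs whose edges appear independently with equal probability, Censor-Hillel, Dudeja and Giakkoupis [11] find a $(0.73-\varepsilon)$-approximate matching in $\mathrm{poly}(1/\varepsilon)$ rounds of short messages.

Three works on sparsification are closest to our technique. Behnezhad [5] replaces a random matching by a stable one with small total covariance. Ahmadian, Cohen and Roghani [2] apply this principle when one side has independent types. They show that short menus nearly preserve the size of a centrally computed matching. Derakhshan, Ghasemi and Yu [13] nearly preserve the total weight under independent edges, with a large dependence on $\varepsilon$. They also reproduce the individual edge probabilities of a random matching by a local algorithm, whose radius depends on the maximum degree.

Preserving a total size or weight does not preserve a mechanism. If the whole loss falls on one rare type, that type may prefer to lie. We need a guarantee for every type, on both sides of a market of arbitrary degree.

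### 1.2 Our Solution and Contributions

In a Bayesian auction with linear utilities, incentives depend on the allocation only through its conditional expectations, the *reduced form* [8]. The incentive, participation and budget constraints are homogeneous, so they survive when all expected trades and payments are multiplied by the same number. We show that every feasible reduced form, multiplied by $1-\varepsilon$, has a local implementation.

Throughout, types are independent and finite, and quantities are at most $B$. As in [15], the platform computes expectations offline and devices follow the protocol once declarations are made. Our contributions are:

- **Decentralization of every allocation rule** (Theorem 1). We reproduce $1-\varepsilon$ times the expected trade of every pair of types in $O(\varepsilon^{-1}\log^3(B/\varepsilon))$ rounds. At least $\Omega(1/\varepsilon)$ rounds are necessary (Proposition 4).
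- **Second-best trade without a subscription fee** (Theorem 2). When quantities cannot be overstated, every incentive compatible and individually rational mechanism can be decentralized at a loss of $\varepsilon$.
- **Near-efficiency under the requirements of [15]** (Theorem 3). When buyers may also overstate demand, we replace the guarantee $1/2$ by $1-\varepsilon$, in a number of rounds independent of the network. This uses a subscription fee and free disposal.
- **Bounded switching cost** (Proposition 5). One arrival or departure changes an expected number of trading pairs bounded in terms of $\varepsilon$ and $B$ alone.

Section 2 gives the model. Section 3 presents the allocation algorithm and Section 4 the prices. Section 5 treats repeated trading, and Section 6 concludes. Detailed proofs are in the appendices.

## 2 SYSTEM MODEL

### 2.1 Problem Description

There are finite sets $\mathcal M$ of buyers and $\mathcal N$ of sellers. Each user $u$ independently draws a type $t_u$ from a finite set, according to a known prior $\pi_u$ with full support. A buyer's type specifies a unit value $v_i\ge0$ and a demand $\alpha_i$. A seller's type specifies a unit cost $c_j\ge0$ and a supply $\beta_j$. Quantities lie in $\{0,\dots,B\}$, where $B\ge1$. Quantity zero models absence.

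A type also contains a verifiable *context*, such as a location. Whether two given users are linked is determined by their contexts. The model thus includes every fixed network, as well as random geometric networks on a grid of any fineness.

A feasible allocation consists of nonnegative integers $f_{ij}$, zero on unlinked pairs, with
$$\sum_j f_{ij}\le\alpha_i,\qquad \sum_i f_{ij}\le\beta_j .$$
Its welfare is $\sum_{i,j}(v_i-c_j)f_{ij}$. The expected maximum welfare is the first best, $\mathrm{FB}$.

A *centralized allocation rule* maps each type profile to a possibly random feasible allocation. Its *pairwise reduced form* is
$$F_{ij}(t_i,t_j)=\mathbb E[f_{ij}\mid t_i,t_j].$$

### 2.2 Distributed Double Auction Mechanism

Before types are drawn, the platform gives each device tables computed from the priors. We treat the expectations in these tables as exact. Users then commit to their declarations simultaneously. In each *round*, every device may send a message of any size to each linked device. Devices use private random coins, and each must finally output its own trades and payments.

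A buyer who receives $X$ units and pays $P$ has utility $v_i\min\{\alpha_i,X\}-P$. A seller who delivers $X$ units and pays $P$, typically a negative amount, has utility $-c_jX-P$. A user may declare any of her possible types that has her true context. As in [15], a seller cannot overstate her supply. We use the four requirements of that paper:

- **(E1) Incentive compatibility.** Truthful declaration is a Bayesian Nash equilibrium.
- **(E2) Individual rationality.** A truthful user has nonnegative utility in every outcome, before any subscription fee.
- **(E3) Ex-ante budget balance.** The platform's expected profit, including fees, is nonnegative.
- **(E4) Long-term participation.** A user's fee, fixed before she learns her type, is at most her expected utility.

*Interim* individual rationality is the weaker requirement that each type have nonnegative expected utility. The second best, $\mathrm{SB}$, is the largest expected welfare of a centralized mechanism that satisfies (E1), interim individual rationality and (E3) without fees.

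## 3 DISTRIBUTED ALLOCATION ALGORITHM

**Theorem 1.** *Consider any market of Section 2.1, any centralized allocation rule with pairwise reduced form $F$, and any $\varepsilon\in(0,1/2]$. There is a distributed protocol that always outputs a feasible allocation, stops after $O(\varepsilon^{-1}\log^3(B/\varepsilon))$ rounds, and satisfies*
$$\mathbb E[f_{ij}\mid t_i,t_j]=(1-\varepsilon)F_{ij}(t_i,t_j)\qquad\text{for all }i,j,t_i,t_j .$$
*After the first $O(1)$ rounds, each user communicates with at most $O(B^2(\varepsilon^{-3}+\log B))$ neighbors. The implied constants are absolute.*

To describe the protocol, give each user $u$ and type $t$ one *slot* for each unit of quantity. These slots are *present* when $t_u=t$. Let $\pi_a$ be the probability that slot $a$ is present.

Assigning traded units to slots turns the centralized rule into a random matching $M^*$ of present slots. For a buyer slot $a$ and a seller slot $b$, write $e=ab$ and $\mu_e=\Pr(e\in M^*)$. Let $\Omega$ be the set of edges with $\mu_e>0$, which we may assume is nonempty. Then
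$$\sum_{e\ni a}\mu_e\le\pi_a\qquad\text{for every slot }a. \tag{1}$$
Set
$$\delta=\frac\varepsilon8,\qquad R=\frac{50B}{\delta^3},\qquad D=\Big\lceil B+2R+B\ln\frac{2R}\delta\Big\rceil,\qquad \sigma_{ab}=\min\Big\{1,\frac{R\mu_{ab}}{\pi_a\pi_b}\Big\}.$$

A *fractional matching* is a nonnegative edge vector whose *load*, the sum of its values at a slot, is at most one at every slot. The platform prepares weight vectors $w^1,\dots,w^K$ on $\Omega$, where $K=\lceil R\delta^{-2}\ln(2|\Omega|)\rceil$, as specified in Appendix C. It also computes the unconditional probability $r_e$ that $e$ is selected in the rounding phase below. Each device needs only the entries for its own slots.

> **Algorithm 1: Local implementation of a reduced form**
>
> **Sampling phase.** Users announce their declarations to their neighbors. Each $e\in\Omega$ with both ends present is opened by its buyer, independently, with probability $\sigma_e$. Call the opened graph $H$. Delete all edges at slots of degree greater than $D$, obtaining $H'$.
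>
> **Optimization phase.** In parallel for $k=1,\dots,K$, compute a fractional matching $x^k$ of $H'$ by Proposition 2 with weights $w^k$. Let $x$ be their average.
>
> **Rounding phase.** Round $x$ to a matching by Proposition 3 with $m=\lceil\log_2(R/\delta)\rceil$.
>
> **Assignment phase.** Each selected edge $e$ trades one unit with probability $(1-\varepsilon)\mu_e/r_e$.

The main step shows that the sampling phase harms no edge by much, however rare its types are.

**Proposition 1.** *There is a random fractional matching $y$, supported on $H'$, with $\mathbb E y_e\ge(1-2\delta)\mu_e$ for every $e\in\Omega$.*

The idea is to consider the largest multiple $\rho\mu$ that can be implemented on $H$. If $\rho$ is noticeably below one, then by (1) every slot has spare capacity on average. A separating hyperplane and a minimum-norm argument give an implementation that is stable in the sense of [2, 5]. Stability makes the spare capacities nearly uncorrelated, so the two ends of a typical rarely opened edge are often free together. We make this argument at every level of the separating weights, and integration over the levels forces $\rho\ge1-\delta$. The proof is in Appendix A.

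The fractional matching of Proposition 1 may depend on the whole market. The next two results let us replace it by a local one. They are proved in Appendices B and C.

**Proposition 2.** *On a bipartite graph of degree at most $D$, where $D\ge2$, with arbitrary positive weights, a fractional matching of at least $1-2\delta$ times the maximum weight can be computed deterministically in $O(\delta^{-1}\log D)$ rounds.*

The bound must not depend on the range of the weights, because the platform's weights start at $1/\mu_e$.

**Proposition 3.** *For every integer $m\ge1$, a bipartite fractional matching $x$ can be rounded in $O(m^2\delta^{-1}\log(m/\delta))$ rounds to a matching in its support that contains each edge $e$ with probability at least $(1-\delta)x_e-2^{-m}$.*

The dependence on $\varepsilon$ in Theorem 1 cannot be improved by more than logarithmic factors.

**Proposition 4.** *For $\varepsilon<1/4$, there is a market with unit quantities and $\mathrm{SB}=\mathrm{FB}$ in which every protocol with expected welfare at least $(1-\varepsilon)\mathrm{FB}$ needs at least $1/(4\varepsilon)-1$ rounds.*

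*Proof.* Let $n=\lceil1/(4\varepsilon)\rceil-1$. Take a path $u_0,\dots,u_{2n}$ with buyers in the even positions. Sellers have cost zero and interior buyers have value one. The two end buyers have independent values uniform on $\{0,1\}$. An efficient rule that charges nothing and never serves value zero is truthful, so $\mathrm{SB}=\mathrm{FB}\le n$.

When exactly one end buyer has value one, a unique allocation has welfare $n$. The partner of $u_n$ differs between these two profiles. In fewer than $n$ rounds, her output has the same distribution in both, so the two failure probabilities sum to at least one. The expected loss is then at least $1/4>\varepsilon\,\mathrm{FB}$. ∎

## 4 DISTRIBUTED PRICING MECHANISM

### 4.1 Budget Balance without a Subscription Fee

Suppose first that buyers, like sellers, cannot overstate their quantities. This holds automatically when demands are public, and in particular for unit demands. Values, costs and downward reports of quantity remain strategic.

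**Theorem 2.** *In a market of Section 2.1 where quantities cannot be overstated, take any centralized mechanism that satisfies (E1) and interim individual rationality. For every $\varepsilon\in(0,1/2]$ there is a distributed mechanism, with the round bound of Theorem 1, such that:*

*(i) It satisfies (E1) and (E2). A user's payment depends only on her own declaration and traded quantity.*

*(ii) Its expected welfare, its expected profit and the expected utility of every type are exactly $1-\varepsilon$ times the centralized ones.*

*In particular, welfare $(1-\varepsilon)\mathrm{SB}$ is attainable under (E1)–(E4) with no subscription fee.*

*If the network is fixed and connected, welfare $(1-\varepsilon)\mathrm{SB}$ is also attainable under (E1) and interim individual rationality with no payments to or from the platform. Each transfer is then between two neighbors and depends only on their two declarations.*

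The unit price of a type is simply its centralized expected payment divided by its centralized expected quantity. The theorem applies equally to a profit-maximizing platform. It also carries any lower bound on $\mathrm{SB}/\mathrm{FB}$ for these markets over to distributed mechanisms.

### 4.2 Overstated Demand

A buyer who overstates her demand cares about the whole distribution of her quantity, which Theorem 1 does not preserve. We restore incentives using the surrogate types of [6, 16]. Each buyer's device does this alone, so no rounds are added.

**Theorem 3.** *In a market of Section 2.1, let buyers misreport both value and demand in either direction. Allow a buyer to receive, free of charge, surplus units that she discards. For every $\varepsilon\in(0,1/2]$ there is a distributed mechanism with subscription fees that satisfies (E1)–(E4), has the round bound of Theorem 1, and has expected welfare at least $(1-\varepsilon)\mathrm{FB}$.*

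Welfare here includes the cost of discarded units and gives them no value. Both theorems are proved in Appendix D.

## 5 EXTENSION TO MULTIPLE TRADING PERIODS

Changing partners between trading periods is costly, and the simulations in [15] suggest that local algorithms change few of them. Exact optimization can change all of them. On the path of Proposition 4, changing the two end values replaces every pair.

**Proposition 5.** *Fix a user and two of her types, and draw all other types from their priors. Run Algorithm 1 on the two profiles with the same coins. The expected number of pairs whose traded quantity differs is bounded by a function of $\varepsilon$ and $B$ alone.*

*Proof.* The two sampled graphs differ only in edges at this user's slots. By (1), there are at most $2BR$ such edges in expectation. Every edge on which the two truncated graphs differ touches an endpoint of one of them.

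The remaining phases run on the truncated slot graph for $r=O(\varepsilon^{-1}\log^3(B/\varepsilon))$ rounds, with coins attached to edges. An output can therefore change only within distance $O(r)$ of those endpoints in the union of the two truncated graphs. This union has degree at most $2D$, which gives the bound $BR(2D)^{O(r)}$. ∎

## 6 CONCLUSIONS

With independent types and bounded quantities, offline knowledge of the priors can replace the central auctioneer. About $1/\varepsilon$ rounds suffice, and can be necessary, to reproduce a reduced form up to the factor $1-\varepsilon$. When quantities cannot be overstated, the mechanism's incentives and budget balance carry over exactly.

We have not optimized message lengths or the switching bound, and we have not analyzed errors in the offline expectations. We leave open whether the second best can be decentralized when buyers can overstate demand.

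## A PROOF OF PROPOSITION 1

Draw independent coins $\xi_e\sim\mathrm{Bernoulli}(\sigma_e)$ for all $e\in\Omega$. Then $H$ consists of the edges with both ends present and $\xi_e=1$. Write $\mathcal Y(H)$ for its set of fractional matchings, $y(A)=\sum_{e\in A}y_e$, and $|y|=y(\Omega)$.

### A.1 An Extremal Implementation

Let $\mathcal P$ be the set of vectors $\mathbb E\,y(H)$, over all rules with $y(H)\in\mathcal Y(H)$. This is a polytope, closed downward in the nonnegative orthant, and it contains a positive multiple of $\mu$. Let $\rho$ be the largest number with $\rho\mu\in\mathcal P$. We show that $\rho\ge1-\delta$, and may assume that $\kappa=1-\rho$ is positive.

Some inequality $w\cdot z\le V$ defining $\mathcal P$ is tight at $\rho\mu$ and violated by larger multiples of $\mu$. All coordinates of $\rho\mu$ are positive, so downward closure gives $w\ge0$. Thus
$$V=\rho\,w\cdot\mu=\mathbb E\max_{y\in\mathcal Y(H)}w\cdot y>0. \tag{2}$$

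Among rules with mean $\rho\mu$, choose the one minimizing $\frac12\mathbb E\|y(H)\|_2^2$. The constraints are polyhedral, so Lagrange multipliers exist. Hence there is $\lambda\in\mathbb R^\Omega$ such that $y(H)$ maximizes $\lambda\cdot y-\frac12\|y\|_2^2$ over $\mathcal Y(H)$, almost surely. By (2), it also maximizes $w\cdot y$ almost surely.

For every $\tau\ge0$ and every graph $H\subseteq\Omega$, define $y^\tau(H)$ as the unique lexicographic maximizer over $\mathcal Y(H)$ of
$$\Big(w\cdot y-\tau|y|,\ \ \lambda\cdot y-\tfrac12\|y\|_2^2\Big). \tag{3}$$
Let $L^\tau(H)$ be its vector of loads. The previous paragraph shows that $\mathbb E\,y^0(H)=\rho\mu$.

**Lemma 1.** *For all $A\subseteq H\subseteq\Omega$ and $\tau\ge0$:*

*(i) $\|L^\tau(H)-L^\tau(H\setminus A)\|_1\le2\sum_{e\in A}y^\tau_e(H)$.*

*(ii) $L^\tau(H)\le L^0(H)$ coordinatewise.*

*Proof.* Let $y,y'$ be fractional matchings with loads $L,L'$. View $y-y'$ as a signed flow from buyer slots to seller slots. Flow decomposition gives $y-y'=\sum_P\theta_Pd_P$ with $\theta_P>0$. Here each $d_P$ is the $\pm1$ vector of an alternating path or cycle, with signs agreeing with $y-y'$. At an endpoint $a$ of a path, the end edge has the sign of $L_a-L'_a$. Also $\|L-L'\|_1=2\sum_{\text{paths}}\theta_P$.

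An *exchange* along $P$ replaces $(y,y')$ by $(y-\theta_Pd_P,\ y'+\theta_Pd_P)$. Every edge value and load stays between its two original values. The exchange preserves $y+y'$ and does not increase $\|y\|_2^2+\|y'\|_2^2$.

For (i), take $y=y^\tau(H)$ and $y'=y^\tau(H\setminus A)$. If some $P$ avoids $A$, its exchange gives new feasible solutions of both problems without decreasing the sum of the objectives (3). This contradicts uniqueness. So every $P$ meets $A$, and $\sum_P\theta_P\le y(A)$.

For (ii), take $y=y^\tau(H)$ and $y'=y^0(H)$. If $L_a>L'_a$, some path ends at $a$ with a positive edge, so the entries of $d_P$ have nonnegative sum. Its exchange changes the sum of the first objectives by $\tau\theta_P\sum_e(d_P)_e\ge0$. It does not decrease the sum of the second objectives. This again contradicts uniqueness. ∎

### A.2 Covariance of Spare Capacities

We use a standard resampling identity; see [12].

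**Lemma 2.** *Let $U,W$ be vector-valued functions of finitely many independent, finitely supported variables $X=(X_k)$. Let $\Delta_k$ denote the change when $X_k$ is resampled. If $\|\Delta_kW\|_1\le C$ always and for all $k$, then*
$$\sum_{a,b}|\mathrm{Cov}(U_a,W_b)|\le\frac C2\sum_k\mathbb E\|\Delta_kU\|_1 .$$

*Proof.* Take an independent copy $X'$. Let $X^k$ use this copy in coordinate $k$, and let $X^{[k]}$ use it in the first $k$ coordinates. Telescope $W_b(X)-W_b(X')$ and symmetrize the $k$th term by swapping $X_k$ and $X_k'$. This gives
$$\mathrm{Cov}(U_a,W_b)=\frac12\sum_k\mathbb E\Big[\big(U_a(X)-U_a(X^k)\big)\big(W_b(X^{[k-1]})-W_b(X^{[k]})\big)\Big].$$
Take absolute values and sum over $a,b$. ∎

Fix $\tau$, and write $y=y^\tau(H)$ and $L=L^\tau(H)$. Let $I_a$ indicate that $a$ is present, and let $S_a=I_a-L_a\in[0,1]$ be its spare capacity. By Lemma 1(ii) and (1),
$$\mathbb ES_a\ge\kappa\pi_a. \tag{4}$$

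The independent variables are the types and the coins. Resampling $t_u$ changes only edges at the slots of $u$. Delete those edges from both graphs and apply Lemma 1(i) twice. This gives $\|\Delta_uL\|_1\le2(Y_u+Y_u')$, where $Y_u,Y_u'\le B$ are her total loads before and after. Likewise, resampling $\xi_e$ gives $\|\Delta_eL\|_1\le2(y_e+y_e')$. Since $\sum_uY_u=2|y|$,
$$\sum_k\mathbb E\|\Delta_kL\|_1\le12\,\mathbb E|y|,\qquad \|\Delta_kI\|_1\le2B,\qquad\|\Delta_kS\|_1\le6B.$$

For $ab\in\Omega$, the variables $I_a$ and $I_b$ are independent. Therefore
$$\mathrm{Cov}(S_a,S_b)=-\mathrm{Cov}(L_a,S_b)-\mathrm{Cov}(L_b,I_a).$$
Lemma 2 now gives
$$\sum_{ab\in\Omega}|\mathrm{Cov}(S_a,S_b)|\le(36B+12B)\,\mathbb E|y|=48B\,\mathbb E|y|. \tag{5}$$

### A.3 Integration over the Weight Levels

Call $e$ *light* if $\sigma_e<1$. Consider a light edge $e=ab$ with $w_e>\tau$. Let $S'=I-L^\tau(H\setminus\{e\})$, which is independent of $\xi_e$.

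If $e\notin H$, then $S=S'$. If $e\in H$, then $\min\{S_a,S_b\}=0$, since otherwise increasing $y_e$ would improve (3). In that case Lemma 1(i) gives $\min\{S'_a,S'_b\}\le2y_e$. Absent slots have no spare capacity, so in every outcome
$$S_aS_b\le S_a'S_b'\qquad\text{and}\qquad \xi_eS'_aS'_b\le2y_e .$$
Take expectations and use (4), together with $\sigma_e\pi_a\pi_b=R\mu_e$ and $\sigma_e\le1$:
$$2\,\mathbb Ey_e\ge\sigma_e\,\mathbb E[S_aS_b]\ge R\kappa^2\mu_e-|\mathrm{Cov}(S_a,S_b)|.$$
Summing and applying (5), we obtain for every $\tau\ge0$
$$R\kappa^2\sum_{e\text{ light},\ w_e>\tau}\mu_e\le50B\,\mathbb E|y^\tau(H)|. \tag{6}$$

The function $\tau\mapsto\max_{y\in\mathcal Y(H)}(w\cdot y-\tau|y|)$ is piecewise linear and vanishes for large $\tau$. Its derivative is $-|y^\tau(H)|$ almost everywhere. Integrating (6) and using (2) therefore yields
$$\sum_{e\text{ light}}w_e\mu_e\le\frac{50B}{R\kappa^2}V=\frac{\delta^3}{\kappa^2}V .$$

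The edges of $M^*$ that are not light always belong to $H$, so they contribute at most $V$ to $w\cdot\mu$. Hence $V/\rho\le V+\delta^3V/\kappa^2$. This gives $\kappa^3\le\rho\delta^3$, so $\kappa\le\delta$ and $(1-\delta)\mu\in\mathcal P$.

### A.4 Degree Truncation

Condition on $e=ab\in H$. At most $B$ edges join $a$ to the owner of $b$. The numbers $X_u\in[0,B]$ of edges joining $a$ to the other users are independent. By (1), their means sum to at most $R$.

Convexity gives $\mathbb E\exp(X_u/B)\le\exp(2\,\mathbb EX_u/B)$. By Markov's inequality, the degree of $a$ exceeds $D$ with conditional probability at most
$$\exp\big((2R+B-D)/B\big)\le\delta/(2R).$$
The same holds for $b$. Since $\Pr(e\in H)\le R\mu_e$, we get $\Pr(e\in H\setminus H')\le\delta\mu_e$. Restricting an implementation of $(1-\delta)\mu$ to $H'$ proves the proposition. ∎

## B PROOF OF PROPOSITION 2

We apply the mirror-prox method [20] to a penalty for overloading vertices. A related penalty is used in [4]. Ours is split by weight class, which removes the dependence on the range of the weights.

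### B.1 The Algorithm

Let the *class* $s_e$ of an edge be the integer power of two with $w_e\le s_e<2w_e$. A *group* $g=(a,s)$ consists of a vertex $a$ and a class $s$ occurring at it. Put $s_g=s$. Let $E_g$ be the set of edges at $a$ of class $s$, and $E_g^+$ the set of those of class at least $s$. Geometric summation gives
$$\sum_{g:\,e\in E_g^+}s_g\le4s_e. \tag{7}$$

For points $p=(y,z)$ with $y\ge0$ and all $z_g\in[0,1]$, define
$$\Lambda(y,z)=w\cdot y-2\sum_gs_gz_g\big(y(E_g^+)-1\big),\qquad G=(-\nabla_y\Lambda,\nabla_z\Lambda).$$
We use the Bregman divergence
$$\Phi(p',p)=\sum_es_e\Big(y'_e\ln\frac{y'_e}{y_e}-y'_e+y_e\Big)+\frac12\sum_gs_g(z'_g-z_g)^2 .$$

Set $\eta=1/28$. Let $\mathrm{Step}(p;\tilde p)$ be the minimizer over $p'$ of $\eta\langle G(\tilde p),p'\rangle+\Phi(p',p)$. Explicitly,
$$y'_e=y_e\exp\Big(\frac\eta{s_e}\Big(w_e-2\sum_{g:\,e\in E_g^+}s_g\tilde z_g\Big)\Big),$$
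and $z'_g$ is $z_g+2\eta(\tilde y(E_g^+)-1)$ clipped to $[0,1]$.

Start from $p^0$, with $y_e=1/D$ and $z=0$. Repeat the following $T=\lceil4(1+\ln D)/(\eta\delta)\rceil$ times:

1. Compute $\tilde p=\mathrm{Step}(p;p)$ and $p^+=\mathrm{Step}(p;\tilde p)$.
2. For each group on the buyer side, divide $y^+$ on $E_g$ by $\max\{1,y^+(E_g)\}$. Then do the same on the seller side. The result is the next $p$.

Let $\bar y$ be the average of the vectors $\tilde y$. Each vertex whose load under $\bar y$ exceeds one marks the excess on its edges, lowest classes first. Reduce each edge by the larger of its two marks, and output the resulting fractional matching $x$. Each iteration takes $O(1)$ rounds.

### B.2 Convergence

Use the norm
$$\|(y,z)\|^2=\sum_gs_g\Big(\sum_{e\in E_g}|y_e|\Big)^2+\sum_gs_gz_g^2 .$$

Every iteration starts with $y(E_g)\le1$, and a step multiplies each $y_e$ by at most $\exp(\eta)<2$. So $y,\tilde y,y^+$ all have group sums at most two. On such vectors, Cauchy–Schwarz gives the Hessian bound
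$$\sum_{e\in E_g}d_e^2/y_e\ge\tfrac12\Big(\sum_{e\in E_g}|d_e|\Big)^2\qquad\text{for every }d.$$
Each edge lies in exactly two sets $E_g$. Taylor's formula therefore shows that the divergence between any two of $p,\tilde p,p^+$ is at least $1/8$ of their squared distance.

At each vertex, the bilinear part of $\Lambda$ couples classes $s\le s'$ with coefficient $2s=2\sqrt{s/s'}\,\sqrt s\,\sqrt{s'}$. Apply Cauchy–Schwarz separately for each ratio $s'/s=2^k$. For all vectors $y,z$,
$$\Big|2\sum_gs_gz_g\,y(E_g^+)\Big|\le2\sum_{k\ge0}2^{-k/2}\,\|(y,0)\|\,\|(0,z)\|\le7\,\|(y,0)\|\,\|(0,z)\| .$$
Consequently,
$$\eta\langle G(\tilde p)-G(p),\tilde p-p^+\rangle\le7\eta\,\|\tilde p-p\|\,\|\tilde p-p^+\|\le\Phi(\tilde p,p)+\Phi(p^+,\tilde p). \tag{8}$$

Let $y^*$ be an optimal fractional matching, with weight $\mathrm{OPT}$. Let $p^*=(y^*,z^*)$ for any admissible $z^*$. The optimality conditions of the two steps give
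$$\eta\langle G(\tilde p),p^+-p^*\rangle\le\Phi(p^*,p)-\Phi(p^*,p^+)-\Phi(p^+,p),$$
$$\eta\langle G(p),\tilde p-p^+\rangle\le\Phi(p^+,p)-\Phi(p^+,\tilde p)-\Phi(\tilde p,p).$$
Adding these to (8) yields
$$\eta\big(\Lambda(y^*,\tilde z)-\Lambda(\tilde y,z^*)\big)=\eta\langle G(\tilde p),\tilde p-p^*\rangle\le\Phi(p^*,p)-\Phi(p^*,p^+).$$

Dividing a group of sum $c>1$ by $c$ changes $\Phi(p^*,\cdot)$ by $s_g(y^*(E_g)\ln c+1-c)\le0$. Thus the inequalities telescope. Since $\Lambda(y^*,\tilde z)\ge\mathrm{OPT}$,
$$\mathrm{OPT}-\Lambda(\bar y,z^*)\le\frac{\Phi(p^*,p^0)}{\eta T}. \tag{9}$$

Choose $z_g^*=1$ if $\bar y(E_g^+)>1$, and $z_g^*=0$ otherwise. Then $\Lambda(\bar y,z^*)=w\cdot\bar y-2J$, where
$$J=\sum_gs_g\big(\bar y(E_g^+)-1\big)_+ .$$
By (7), $\sum_gs_gz_g^*\le8\,w\cdot\bar y$. The initial vector is a fractional matching, so $\sum_es_e/D\le2\,\mathrm{OPT}$. Hence
$$\Phi(p^*,p^0)\le2(1+\ln D)\,\mathrm{OPT}+4\,w\cdot\bar y .$$
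Now (9) gives $(1+\delta)\,w\cdot\bar y-2J\ge(1-\delta)\mathrm{OPT}$.

Finally, the vertex of $g$ marks at most $(\bar y(E_g^+)-1)_+$ on $E_g$. Therefore
$$w\cdot x\ge w\cdot\bar y-J\ge\frac{1-\delta}{1+\delta}\,\mathrm{OPT}\ge(1-2\delta)\,\mathrm{OPT}.\qquad∎$$

## C PROOFS OF PROPOSITION 3 AND THEOREM 1

### C.1 Rounding

We use a randomized version of the bit-by-bit rounding of [1, 14]. Set $\gamma=\delta/(3m)$ and $\ell=\lceil\gamma^{-1}\ln(1/\gamma)\rceil$. First round every value down to a multiple of $2^{-m}$. Then, for $h=m,\dots,1$, do the following.

Call an edge *odd* if its current value is an odd multiple of $2^{-h}$. Each vertex pairs its odd edges in a fixed order, leaving at most one unpaired. This divides the odd edges into trails, and closed trails have even length. Mark each odd edge independently with probability $\gamma$. The unmarked edges of the trails form *pieces*.

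- Every marked edge, and every edge in a piece with more than $2\ell$ edges, decreases by $2^{-h}$.
- In every other piece, the edges alternately increase and decrease by $2^{-h}$. A fair coin chooses between the two patterns. It is tossed at the piece's first edge in the fixed order.

This takes $O(\ell)$ rounds and leaves nonnegative multiples of $2^{-(h-1)}$. The sum on two paired edges never increases. A vertex with an unpaired edge has a load that is an odd multiple of $2^{-h}$, hence at most $1-2^{-h}$. So feasibility is preserved.

An edge in a long piece has $\ell$ consecutive unmarked edges on one of its two sides. Thus an odd edge is marked or lies in a long piece with probability at most $\gamma+2(1-\gamma)^\ell\le3\gamma$. Its expected loss is at most $3\gamma2^{-h}$, which is at most $3\gamma$ times its value.

After all $m$ stages the vector is integral, and its expected value at $e$ is at least
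$$(1-3\gamma)^m(x_e-2^{-m})_+\ge(1-\delta)x_e-2^{-m}.$$
The total number of rounds is $O(m\ell)$. ∎

### C.2 Choice of the Weights

Reduced forms are mixtures of weighted optimizers [10]. We build such a mixture from local approximate optimizers by multiplicative weights [3]. Define
$$w_e^1=\frac1{\mu_e},\qquad q_e^k=\frac{\mathbb Ex_e^k}{\mu_e},\qquad w_e^{k+1}=w_e^k\Big(1-\frac{\delta q_e^k}R\Big),$$
where $x^k$ is the output of Proposition 2 on $H'$ with weights $w^k$, extended by zero. These numbers depend only on the priors and the centralized rule. Since $\Pr(e\in H)\le R\mu_e$, we have $0\le q_e^k\le R$, and the weights stay positive.

Propositions 1 and 2 give $w^k\cdot\mathbb Ex^k\ge(1-4\delta)\,w^k\cdot\mu$. Hence
$$w^{k+1}\cdot\mu\le\Big(1-\frac{\delta(1-4\delta)}R\Big)\,w^k\cdot\mu .$$
Use $w^1\cdot\mu=|\Omega|$ and $1-\delta s\ge(1-\delta)^s$ for $s\in[0,1]$. For every $e$,
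$$(1-\delta)^{\sum_kq_e^k/R}\le w_e^{K+1}\mu_e\le|\Omega|\exp\Big(-\frac{\delta(1-4\delta)K}R\Big).$$
Take logarithms, and use $\ln|\Omega|\le\delta^2K/R$ and $-\ln(1-\delta)\le\delta/(1-\delta)$. The average $x$ of the $x^k$ then satisfies
$$\mathbb Ex_e\ge(1-\delta)(1-5\delta)\mu_e\ge(1-6\delta)\mu_e .$$

### C.3 Exactness

By Proposition 3 and $2^{-m}\le\delta/R$,
$$r_e\ge(1-\delta)\,\mathbb Ex_e-2^{-m}\Pr(e\in H)\ge(1-8\delta)\mu_e=(1-\varepsilon)\mu_e .$$
So the assignment phase is well defined, and $e$ trades with probability exactly $(1-\varepsilon)\mu_e$. Sum over the slot pairs of $(i,t_i)$ and $(j,t_j)$, and divide by $\pi_i(t_i)\pi_j(t_j)$. This gives the identity in Theorem 1.

The output is a matching of present slots of linked users, so it is feasible. Sampling takes $O(1)$ rounds. Optimization takes $O(\delta^{-1}\log D)$ rounds, and rounding takes $O(\delta^{-1}\log^3(B/\delta))$ rounds. After sampling, each user communicates with at most $BD$ others. ∎

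## D PROOFS OF THEOREMS 2 AND 3

### D.1 Quantities Cannot Be Overstated

Let $Q_u(t)$ and $P_u(t)$ be the centralized expected quantity and payment of user $u$ when she declares $t$ and the others are truthful. Let $\nu(t)$ be her value if she is a buyer, and minus her cost if she is a seller.

No admissible declaration gives a buyer more than her true demand. So a user of type $t$ who declares $\hat t$ has expected utility
$$\nu(t)Q_u(\hat t)-P_u(\hat t). \tag{10}$$

Run Algorithm 1. By independence and Theorem 1, the expected quantity of declaration $\hat t$ becomes $(1-\varepsilon)Q_u(\hat t)$. Set the payments as follows.

- If $Q_u(\hat t)>0$, charge $P_u(\hat t)/Q_u(\hat t)$ per unit traded.
- If $Q_u(\hat t)=0$, she never trades. Charge the fixed amount $(1-\varepsilon)P_u(\hat t)$.

Every expected payment, and every expression (10), is multiplied by $1-\varepsilon$. This proves (E1) and (ii). By interim individual rationality of the centralized mechanism, the unit price is at most $\nu(\hat t)$ and the fixed amount is nonpositive. This proves (E2). Applying the construction to a second-best mechanism gives (E3) and (E4) with zero fees.

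For the last assertion we use a network form of the usual conversion from ex-ante to ex-post budget balance [9]. Return the expected profit through nonnegative rebates that do not depend on declarations. The resulting expected payments $P'_u(t)$ satisfy (E1) and interim individual rationality, and $\sum_{u,t}\pi_u(t)P'_u(t)=0$.

Join $(i,t_i)$ to $(j,t_j)$ whenever $i$ and $j$ are linked. Apart from the trivial case of one user, this graph is connected because the fixed network is. It therefore carries a signed flow $\varphi$ with net outflow $\pi_u(t)P'_u(t)$ at each vertex $(u,t)$.

Replace all payments by a transfer of
$$\frac{\varphi\big((i,t_i),(j,t_j)\big)}{\pi_i(t_i)\,\pi_j(t_j)}$$
from $i$ to $j$ whenever they declare $t_i$ and $t_j$, whether or not they trade. The expected payment for declaring $t$ is exactly $P'_u(t)$, as required. ∎

### D.2 Buyers Can Overstate Demand

Start with a welfare-maximizing rule. Pay each seller her declared total cost plus the increase in maximum declared welfare caused by her presence. These are the Vickrey–Clarke–Groves payments. They are truthful and individually rational for sellers who cannot overstate supply. Apply Theorem 1 to this rule, and price the sellers as in Appendix D.1.

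Fix a buyer and a context, and let $\pi$ be her prior conditional on that context. Let $X(s)$ be her random quantity when the protocol receives type $s$ from her and the other types follow their priors. For types $t,s$ with this context, put
$$V(t,s)=v(t)\,\mathbb E\min\{\alpha(t),X(s)\}\ge0 .$$

Choose a joint law $\Gamma$ of $(t,s)$, with both marginals equal to $\pi$, that maximizes $\mathbb EV(t,s)$. Linear programming duality gives functions $U,P$ with
$$U(t)+P(s)\ge V(t,s),$$
and with equality on the support of $\Gamma$. Shift them so that $\min_sP(s)=0$. Then $P\ge0$ and $U\ge0$.

On declaration $\hat t$, the device draws $s$ from $\Gamma(\cdot\mid\hat t)$ and enters the protocol as $s$. Under this conditional law, put
$$\bar P(\hat t)=\mathbb EP(s),\qquad \bar V(\hat t)=\mathbb EV(\hat t,s)=U(\hat t)+\bar P(\hat t).$$
For each of the first $\alpha(\hat t)$ units received, charge $v(\hat t)\bar P(\hat t)/\bar V(\hat t)$, or zero if $\bar V(\hat t)=0$. Further units are free. The unit price is at most $v(\hat t)$, which gives (E2). The expected payment is $\bar P(\hat t)$.

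Under truthful declarations, the types entering the protocol are independent and have the original priors. Sellers' incentives and expected costs are therefore unchanged. A buyer of type $t$ who declares $\hat t$ obtains
$$\mathbb E[V(t,s)-P(s)]\le U(t),$$
with equality when $\hat t=t$. This proves (E1).

The coupling $s=t$ was a candidate for $\Gamma$, so the buyers' expected value has not decreased. The expected welfare $W$ is thus at least $(1-\varepsilon)\mathrm{FB}\ge0$.

Finally, let $A_u\ge0$ be the expected utility of user $u$, and let $A=\sum_uA_u$. The platform's expected profit is $W-A$. If this is negative, charge user $u$ the subscription fee $A_u(A-W)/A$. The fees cover the deficit, and each is at most $A_u$. This proves (E3) and (E4). ∎
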